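# The overlap of two independent quenches of the Sherrington–Kirkpatrick model: a sharp cubic bound for local dynamics with Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Two copies of the zero-field Sherrington–Kirkpatrick model share their Gaussian couplings. They start from independent random configurations and evolve with independent noise. We ask how soon their overlap $q$ can become macroscopic.

For bounded spins that see their local fields through Gaussian thermal noise, we prove $\mathbb E q^2\le N^{o(1)}\tau^3/N$, where $\tau$ is of order $1+\beta^2t$. This holds at every positive temperature and for every update rule that is local, odd and the same at all sites. Langevin dynamics with reflecting walls is an example.

We construct a rule in this class that attains the bound up to a factor $N^{o(1)}$. It has long memory and does not impose detailed balance. The earliest time for the class is therefore $N^{1/3+o(1)}$.

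For the heat-bath dynamics of Ising spins we prove $\mathbb E q^2\le K\tau^4/N$.

## I. Introduction

In equilibrium, the order parameter $P(q)$ of a mean-field spin glass is the law of the overlap of two copies with the same couplings. After a quench this overlap is a poor probe. Baldassarri, Cugliandolo, Kurchan and Parisi [1] proposed to use instead the staggered auto-correlation $g(\lambda)$, the weight of the configuration on the eigenvectors of the coupling matrix. They related it to the dynamical order parameter $Q$ by

$$g(\lambda)=Q\,(1-\beta\lambda Q+\beta^2Q^2)^{-1}. \tag{1.1}$$

In their simulations of the Sherrington–Kirkpatrick (SK) model, $g$ is already close to its static form while the overlap of two copies still has a bell-shaped law.

The analysis of [1] takes $N\to\infty$ at fixed time, a regime in which independent copies are orthogonal. The purpose of this paper is to find how far that orthogonality extends when the time grows with $N$. For bounded spins, in zero field and at fixed positive temperature, we show the following.

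*i.* No local dynamics with Gaussian noise produces a macroscopic overlap before time $N^{1/3-o(1)}$.

*ii.* One such dynamics produces it at time $N^{1/3+o(1)}$. It is obtained by reading (1.1) as the transfer function of a filter and designing $Q$.

*iii.* Heat-bath dynamics produces no macroscopic overlap in $o(N^{1/4})$ sweeps.

The dynamical mean-field equations [2] have been established at fixed times in several settings [3–5]. General finite-size theories of first-order iterations lose a factor at each step and stop at $o(\log N)$ steps [6]. Polynomial times have been reached for particular message-passing algorithms in spiked models [7]. The time scale $N^{2/3}$ has been identified for the spherical model [8] and for the critical Ising quench [9]. I know of no published bound on the overlap at polynomial times for non-spherical spins below the critical temperature.

Our proof never compares a trajectory with a deterministic limit. We use the dynamical cavity method [10] with the *empirical* correlation and response as kernels. The error is then polynomial in time, however unstable the dynamics may be. Thermal noise makes the spins of the two copies slightly less correlated than their cavity fields, and this contraction closes the argument.

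Section II states the results. Section III removes one site and proves the heat-bath bound. Section IV proves the cubic bound, and Section V constructs the example. Section VI discusses what remains open. The longer estimates are in two Appendices.

## II. Local dynamics and the overlap

The sites are $0,\dots,N-1$. The symmetric matrix $J$ has independent centred Gaussian entries, with variance $1/N$ off the diagonal and $2/N$ on it. The letters $c,K$ denote positive constants that may change from line to line.

### A. Definitions

A *local dynamics* has $L$ steps. Each site has a seed, and the seeds are i.i.d. and independent of $J$. The *record* of site $i$ consists of its seed and of observations $y_i(1),\dots,y_i(L)$.

For $n\le L+1$, the spin $\sigma_i(n)\in[-1,1]$ is a measurable function of the seed and of $y_i(1),\dots,y_i(n-1)$. This function is the same at all sites and may depend on $n$ and $N$. Given the fields $h_i(n)=\sum_jJ_{ij}\sigma_j(n)$, the sites draw their observations independently, in one of two ways.

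* **Gaussian type.** $y_i(n)=\sqrt{a_n}\,h_i(n)+z_i(n)$, with standard normal $z_i(n)$ and deterministic $a_n>0$. Here we put $a_{i,n}=a_n$.
* **Heat-bath type.** $y_i(n)=\pm1$ with probability proportional to $\exp(\pm\sqrt{a_{i,n}}\,h_i(n))$. Here $a_{i,n}\ge0$ is a function of the seed, the same at all sites, with mean $a_n>0$.

We assume *zero field*. This means that there is a measure-preserving involution of the seed, fixing the $a_{i,n}$, which together with $y_i\to-y_i$ reverses every $\sigma_i(n)$.

The *duration* of the dynamics is

$$\tau=\max\Big\{1,\ \Big\|\sum_na_{0,n}\Big\|_{L^4}\Big\}.$$

Run two copies with the same $J$ and with independent seeds and noise. Their overlap is

$$q=\frac1N\sum_i\sigma_i^1(L+1)\,\sigma_i^2(L+1).$$

### B. Results

**Theorem 1.** *For every $\delta>0$ there is $K_\delta$ such that every zero-field local dynamics of Gaussian type satisfies*

$$\mathbb E q^2\le K_\delta N^\delta\,\tau^3/N .$$

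**Theorem 2.** *For every $\delta\in(0,1/10)$ there is $c_\delta>0$ with the following property. For all large $N$ and all $1\le k\le N^{1/3}$, some zero-field local dynamics of Gaussian type has*

$$\tau\le N^\delta k,\qquad \mathbb E q^2\ge c_\delta\,k^3/N .$$

Thus the supremum of $\mathbb E q^2$ over Gaussian dynamics of duration at most $\tau$ is $N^{o(1)}\min\{1,\tau^3/N\}$.

**Theorem 3.** *Every zero-field local dynamics of either type satisfies $\mathbb E q^2\le K\tau^4/N$, with $K$ absolute. This also holds if the diagonal of $J$ is set to zero.*

The constants do not depend on $L$. We may therefore pass to continuous time at fixed $N$.

Consider the Langevin equation

$$d\sigma_i=[\beta(t)h_i-U'(\sigma_i)]\,dt+\sqrt2\,dB_i ,$$

with $U$ even and $C^2$, reflecting walls at $\pm A$, and i.i.d. symmetric initial spins. After dividing the spins by $A$, its projected Euler scheme is of Gaussian type. For continuous $\beta(t)>0$, Theorem 1 applies with $\tau=\max\{1,\frac12A^2\int_0^t\beta^2\}$.

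For heat-bath dynamics, the seed holds a fair initial spin and Bernoulli update clocks. We set $a_{i,n}=\beta^2$ when the clock rings and $a_{i,n}=0$ otherwise. Theorem 3 then applies with $\tau\le K(1+\beta^2(1+t))$ after $t$ sweeps. For an annealing schedule, $\beta$ is replaced by its maximum.

The overlap controls other observables. Let $M=\mathbb E[\sigma\sigma^T\mid J]$ at the final time, so that $\mathbb E q^2=N^{-2}\,\mathbb E\operatorname{tr}M^2$. The equal-time values $g(\lambda)$ are the diagonal entries of $M$ in the eigenbasis of $J$. Hence

$$\mathbb E\,\frac1N\sum_\lambda g(\lambda)^2\le N\,\mathbb E q^2,\qquad \mathbb E\Big(\frac{\sigma\cdot\sigma^*}N\Big)^2\le(\mathbb E q^2)^{1/2}. \tag{2.1}$$

The second bound is Cauchy–Schwarz. It holds for any $\sigma^*\in[-1,1]^N$ that is independent of the run given $J$, such as a ground state or an equilibrium sample.

## III. Removing one site

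From now on $m,n$ range over the $2L$ steps of both copies. We write $m\lhd n$ if $m$ precedes $n$ in the same copy. We may assume $\tau\le N$.

Both types of observation have density $e^{y\theta-\psi(\theta)}$ with respect to a fixed symmetric law. Here $\theta=\sqrt{a_{i,n}}\,h_i(n)$, and $\psi(\theta)$ is $\theta^2/2$ or $\log\cosh\theta$.

### A. The cavity law

Let $x=\sqrt N(J_{0k})_{k\ge1}$. Let $\omega$ consist of all other entries of $J$ and the records of the sites $k\ge1$ in both copies. Put

$$\bar\theta_k(n)=\sqrt{a_{k,n}}\sum_{j\ge1}J_{kj}\sigma_j(n),\qquad w_k(n)=y_k(n)-\psi'(\bar\theta_k(n)),$$

$$b_k(n)=N^{-1/2}\sqrt{a_{k,n}}\,\sigma_0(n)w_k(n),\qquad b_k=\sum_nb_k(n),\qquad \xi=x-b .$$

Let $\mathbb P$ be the true law of $J$ and all records. Define a second law $\mathbb Q$ on the same space as follows. Generate $\omega$ with site $0$ absent, and draw an independent standard Gaussian vector $\xi$. Run site $0$ in both copies with the field

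$$\hat h(n)=N^{-1/2}\sum_{k\ge1}\sigma_k(n)\Big[\xi_k+\sum_{m\lhd n}b_k(m)\Big]. \tag{3.1}$$

Finally set $x=\xi+b$. We write $\hat\theta(n)=\sqrt{a_{0,n}}\,\hat h(n)$ and $w_0(n)=y_0(n)-\psi'(\hat\theta(n))$. Unmarked expectations and $L^2$ norms refer to $\mathbb P$.

**Lemma 1.** $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\epsilon^2:=K\tau^2/N$.

The proof is in Appendix A. Since $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}$, Cauchy–Schwarz gives

$$|\mathbb E F-\mathbb E_{\mathbb Q}F|\le2\epsilon\,\|F\|_{L^2}+\epsilon^2\|F\|_\infty, \tag{3.2}$$

where the $L^2$ norm may be taken under either law.

Define $s_i(n)=\sqrt{a_n}\,\sigma_i(n)$, so that $|s_i|^2\le2\tau$. Let $X$ be the $N\times2L$ matrix with rows $s_i$. The empirical correlation is $C=X^TX/N$, with blocks $C^{11},C^{12},C^{21},C^{22}$. We measure the correlation between the copies by

$$\rho=\max_{(f,g)\ne0}\frac{2f^TC^{12}g}{f^TC^{11}f+g^TC^{22}g+\frac12(|f|^2+|g|^2)}\in[0,1). \tag{3.3}$$

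Let $\bar X$ be $X$ without row $0$, and let $\bar C=C-s_0s_0^T/N$. For any function of $C$, a bar denotes the same function of $\bar C$.

**Lemma 2.** *Under $\mathbb Q(\,\cdot\mid\omega)$ the spins of site $0$ are centred. If $F^1,F^2$ are bounded functions of its two respective records, then*

$$2\,|\mathrm{Cov}(F^1,F^2)|\le\bar\rho\,(\mathrm{Var}F^1+\mathrm{Var}F^2).$$

*Proof.* The first claim follows by combining $\xi\to-\xi$ with the zero-field symmetry.

Let $\phi^a(\xi)=\mathbb E_{\mathbb Q}[F^a\mid\omega,\xi]$. The two records are independent given $\xi$, so $\mathrm{Cov}(F^1,F^2)=\mathrm{Cov}(\phi^1,\phi^2)$. Differentiating the likelihood gives

$$\nabla\phi^a=N^{-1/2}\bar X^ar^a,\qquad r^a_n=\mathbb E_{\mathbb Q}\big[F^a\sqrt{a_{0,n}/a_n}\;w_0(n)\mid\omega,\xi\big].$$

The variables multiplying $F^a$ are centred and orthogonal, with variance at most $1$. Bessel's inequality gives $|r^a|^2\le\mathrm{Var}(F^a\mid\xi)$.

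Let $\mathcal N$ multiply each Hermite polynomial in $\xi$ by its degree, and put $\tilde r^a=(1+\mathcal N)^{-1/2}r^a$. The Gaussian covariance identity reads

$$\mathrm{Cov}(\phi^a,\phi^b)=\mathbb E_\xi[\nabla\phi^a\cdot(1+\mathcal N)^{-1}\nabla\phi^b]=\mathbb E_\xi[\tilde r^{aT}\bar C^{ab}\tilde r^b].$$

Now apply (3.3) and use $\mathrm{Var}\,\phi^a+\mathbb E_\xi|\tilde r^a|^2\le\mathrm{Var}F^a$. ∎

It suffices to bound $\rho$. Removing row $0$ changes the numerator and denominator of (3.3) by at most $\tau(|f|^2+|g|^2)/N$. Hence $|\rho-\bar\rho|\le K\tau/N$.

Let $\bar q$ be $q$ without the term $i=0$. Apply (3.2) to

$$F=\sigma^1_0(L+1)\,\sigma^2_0(L+1)\,\bar q-\bar\rho\,|\bar q|,$$

which has $\mathbb E_{\mathbb Q}F\le0$ by Lemma 2. Exchangeability of the sites gives $\mathbb E q^2\le(\|\bar\rho\|_2+4\epsilon)\|\bar q\|_2+2\epsilon^2+1/N$. Therefore

$$\mathbb E q^2\le K\,(\mathbb E\rho^2+\tau^2/N). \tag{3.4}$$

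### B. A test matrix

For a symmetric $2L\times2L$ matrix $M$, let $M^{[\rho]}$ be $M$ with its diagonal blocks multiplied by $-\rho$. With $I_\pm=\mathrm{diag}(1,-1)$ in block form,

$$M^{[\rho]}=\tfrac{1-\rho}2M-\tfrac{1+\rho}2I_\pm MI_\pm .$$

This operation therefore contracts the operator, Frobenius and trace norms.

By (3.3), the largest eigenvalue of $C^{[\rho]}$ is $\rho/2$. For a deterministic $\rho_*\ge0$, define

$$B=(C^{[\rho]}-\rho_*)_+,\qquad\Theta=B^{[\rho]} .$$

Then $\|\Theta\|\le\|B\|\le\rho/2$ and $\operatorname{tr}B\le2\tau$, so $\|B\|_F\le\sqrt\tau$. Exchangeability gives

$$\mathbb E(\rho/2-\rho_*)_+^2\le\mathbb E\operatorname{tr}(BC^{[\rho]})=\mathbb E\operatorname{tr}(\Theta C)=\mathbb E\,s_0^T\Theta s_0 .$$

Taking the positive part is $1$-Lipschitz in the Frobenius norm, so

$$\|B-\bar B\|+\|\Theta-\bar\Theta\|\le K\tau^2/N. \tag{3.5}$$

Consequently

$$\mathbb E(\rho/2-\rho_*)_+^2\le\mathbb E\,s_0^T\bar\Theta s_0+K\tau^3/N. \tag{3.6}$$

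Write $\bar B=\sum_j(f_j,g_j)(f_j,g_j)^T$ and $F_j=(f_j\cdot s_0^1,\ g_j\cdot s_0^2)$. Then

$$s_0^T\bar\Theta s_0=\sum_j\vartheta(F_j),\qquad\vartheta(F)=2F^1F^2-\bar\rho\,|F|^2 . \tag{3.7}$$

*Proof of Theorem 3.* Take $\rho_*=0$. By Lemma 2, the quantity (3.7) has nonpositive $\mathbb Q$-mean. Its absolute value is at most $\tau\bar\rho$. So (3.2) and (3.6) give

$$\tfrac14\mathbb E\rho^2\le2\epsilon\tau\|\bar\rho\|_2+K\tau^3/N .$$

Hence $\mathbb E\rho^2\le K\tau^4/N$, and (3.4) finishes the proof. ∎

## IV. The cubic bound

The dynamics is now of Gaussian type. We gain a factor $\tau$ by treating separately the part of the spin that is linear in the cavity field. The remainder contracts strongly enough to absorb the error in (3.2). For the linear part we prove a more accurate estimate.

Fix $\delta>0$. We assume $\tau\le N^{1/3-\delta}$, since otherwise $q^2\le1\le N^{3\delta}\tau^3/N$.

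An event is *negligible* if its probability is $O(N^{-D})$ for every $D$. We write $U\prec V$ if $\{|U|>N^{\delta'}V\}$ is negligible for every $\delta'>0$. Constants may depend on $\delta,\delta',D$, but not on the dynamics.

The variables that we integrate have all $L^p$ norms bounded by $K_p$ times a fixed power of $N$, uniformly in $L$. This follows from Gaussian moments and Burkholder's inequality. Negligible events can thus be ignored in expectations.

### A. The linear part of the spin

Given $L\times L$ matrices $C'\succeq0$ and $G'$, consider a single site with observations

$$y(n)=\zeta'(n)+z(n)+\sum_{m<n}G'(m,n)\,s(m). \tag{4.1}$$

Here $\zeta'\sim N(0,C')$, and $z$ is independent white noise. The path $s$ is a function of the seed and of $\eta=\zeta'+z$. Its response matrix is

$$\mathcal R(C',G')=\mathbb E[zs^T]=(1+C')^{-1}\,\mathbb E[\eta s^T].$$

The vector $\mathcal R^T\eta$ is the projection of $s$ on linear functions of $\eta$. Therefore

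$$\operatorname{tr}\mathcal R^T(1+C')\mathcal R\le\tau. \tag{4.2}$$

Let $Z=(z_i(n))$ and $W=(w_k(n))_{k\ge1}$. Define

$$G=Z^TX/N,\qquad \zeta=JX-XG,\qquad\bar G=W^T\bar X/N,\qquad\bar\zeta=N^{-1/2}\bar X^T\xi .$$

Under $\mathbb Q(\,\cdot\mid\omega)$ we have $\bar\zeta\sim N(0,\bar C)$. Copy $a$ of site $0$ then follows (4.1) with field $\bar\zeta^a$, noise $w_0^a$ and kernel $\bar G^{aa}$.

Let $R$ and $\bar R$ be block diagonal, with blocks $\mathcal R(C^{aa},G^{aa})$ and $\mathcal R(\bar C^{aa},\bar G^{aa})$ respectively. Writing $\zeta_0$ for row $0$ of $\zeta$, set

$$\ell=R^T\zeta_0,\qquad\bar\ell=\bar R^T\bar\zeta .$$

Under $\mathbb Q$, Gaussian tails and (4.2) give $|\bar\zeta|+|\bar\ell|\prec\sqrt\tau$. Appendices A and B prove the next two lemmas.

**Lemma 3.** *Every $\mathbb Q$-negligible event is $\mathbb P$-negligible. There is a random variable $\Lambda$, with $\Lambda\prec\tau^{5/2}/N$ and $\|\Lambda\|_2\le K\tau^2/N$, such that under $\mathbb P$*

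$$\|R-\bar R\|\prec\Lambda,\qquad|\ell-\bar\ell|\prec\sqrt\tau\,\Lambda+\tau/\sqrt N .$$

**Lemma 4.** *Under $\mathbb P$, $\ \|\zeta^T\zeta/N-C\|_F\prec\tau^{3/2}/\sqrt N$.*

### B. Proof of Theorem 1

Take $\rho_*=N^\delta\tau^{3/2}/\sqrt N$. Define

$$\mathcal S=-\mathbb E_{\mathbb Q}[s_0^T\bar\Theta s_0\mid\omega]\in[0,\tau],\qquad\nu=\operatorname{tr}RBR^T,\qquad\bar\nu=\operatorname{tr}\bar R\bar B\bar R^T .$$

**Step 1: the contraction controls the remainder.** In this step all expectations are under $\mathbb Q(\,\cdot\mid\omega)$.

Fix one pair $(f,g)$ in (3.7), and put $u=\bar R(f,g)$. Decompose

$$F=F_\zeta+F_w+F_\perp,\qquad F_\zeta^a=u^a\cdot\bar\zeta^a,\qquad F_w^a=u^a\cdot w_0^a .$$

Each $F_\perp^a$ is a function of a seed and of $\eta^a=\bar\zeta^a+w_0^a$, and is orthogonal to affine functions of $\eta^a$. By Gaussian conditioning it is orthogonal to all linear functions of $(\xi,w_0)$. The three parts therefore contribute separately to $\mathbb E\vartheta(F)$. By (3.3) and independence of the two noises,

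$$\mathbb E\vartheta(F_\zeta)\le\tfrac12\bar\rho|u|^2,\qquad\mathbb E\vartheta(F_w)=-\bar\rho|u|^2 .$$

With $F^\pm=(F^1\pm F^2)/\sqrt2$ we have

$$\vartheta(F)=(1-\bar\rho)(F^+)^2-(1+\bar\rho)(F^-)^2 .$$

The canonical correlations of $\eta^1$ and $\eta^2$ are at most $\bar\rho$. After averaging over the seeds, $F_\perp$ has Hermite degree at least $2$. Mehler's formula, as in Gebelein's inequality [11], gives $2\mathbb EF^1_\perp F^2_\perp\le\bar\rho^2\,\mathbb E|F_\perp|^2$. Hence

$$(1-\bar\rho)\,\mathbb E(F_\perp^+)^2\le\frac{1+\bar\rho^2}{1+\bar\rho}\,\mathbb E(F_\perp^-)^2\le\mathbb E(F_\perp^-)^2 .$$

It follows that

$$-\mathbb E\vartheta(F)\ge\tfrac12\bar\rho\,\big[\,|u|^2+2\,\mathbb E(F_\perp^-)^2\big].$$

Put $\tilde F=F-F_\zeta$ and $\mathcal E=\sum_j[(\tilde F_j^-)^2+(1-\bar\rho)(\tilde F_j^+)^2]$. Summing over the pairs gives

$$\mathcal S\ge\tfrac12\bar\rho\,\bar\nu,\qquad\mathcal S\ge\tfrac12\bar\rho\,\mathbb E\mathcal E. \tag{4.3}$$

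Factor the differences of squares in $\vartheta(F_j)-\vartheta(F_{j,\zeta})$. Cauchy–Schwarz and $\|\bar B\|\le\bar\rho/2$ give

$$(s_0^T\bar\Theta s_0-\bar\ell^T\bar\Theta\bar\ell)^2\le2\bar\rho\,\mathcal E\,|s_0+\bar\ell|^2. \tag{4.4}$$

**Step 2: transfer to the true law.** Let

$$H=s_0^T\bar\Theta s_0-\bar\ell^T\bar\Theta\bar\ell+\operatorname{tr}(\bar\Theta\bar R^T\bar C\bar R)+\mathcal S/2 .$$

Then $\mathbb E_{\mathbb Q}[H\mid\omega]=-\mathcal S/2$. By (4.3), (4.4) and $\mathcal S\le\tau$,

$$\mathbb E_{\mathbb Q}H^2\le KN^\delta\tau\,\mathbb E_{\mathbb Q}\mathcal S+KN^{-10}.$$

By Lemma 3, $H\prec\tau$ under both laws. Apply (3.2) to $H$ clipped at $\pm N^\delta\tau$:

$$\mathbb EH\le-\tfrac12\mathbb E_{\mathbb Q}\mathcal S+K\epsilon\,(N^\delta\tau\,\mathbb E_{\mathbb Q}\mathcal S)^{1/2}+KN^\delta\tau\epsilon^2\le KN^\delta\tau^3/N .$$

Using the first bound in (4.3), we obtain

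$$\mathbb E\,s_0^T\bar\Theta s_0\le K\rho_*^2+\mathbb E\big[\bar\ell^T\bar\Theta\bar\ell-\operatorname{tr}(\bar\Theta\bar R^T\bar C\bar R)-\tfrac14\bar\rho\bar\nu\big]. \tag{4.5}$$

**Step 3: restore site $0$.** We remove the bars inside the bracket, in the following order. Lemma 3 gives $|\ell|+|\bar\ell|\prec\sqrt\tau$.

* Replacing $\bar\Theta,\bar B,\bar\rho$ costs $\prec\tau^3/N$, by (3.5) and (4.2).
* Replacing $\bar\ell$ costs $\prec\rho\,(\tau\Lambda+\tau^{3/2}/\sqrt N)$.
* Replacing $\bar R$ in the last two terms costs at most $K\rho\tau\|R-\bar R\|$. Indeed $\bar C^{1/2}$, $B$, $R$, $\bar R$, $\bar C^{1/2}R$ and $\bar C^{1/2}\bar R$ all have Frobenius norm at most $\sqrt{2\tau}$.
* Replacing $\bar C$ costs at most $|R^Ts_0|^2/N\le2\tau^2/N$.

The expected total cost is at most $K\rho_*(\rho_*+\|\rho\|_2)$.

The matrices $R,\Theta,C$ are symmetric functions of the sites. By exchangeability, the bracket without bars has mean

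$$\mathbb E\Big[\operatorname{tr}\big(R\Theta R^T(\zeta^T\zeta/N-C)\big)-\tfrac14\rho\nu\Big]\le\mathbb E\Big[\nu\,\big(\|\zeta^T\zeta/N-C\|-\tfrac14\rho\big)\Big].$$

Here we used that $R\Theta R^T=(RBR^T)^{[\rho]}$ has trace norm at most $\nu$.

Now $\nu=0$ unless $\rho>2\rho_*$. By Lemma 4, the last integrand is nonpositive outside a negligible event. So (3.6) and (4.5) give

$$\mathbb E(\rho/2-\rho_*)_+^2\le K\rho_*(\rho_*+\|\rho\|_2).$$

Thus $\|\rho\|_2\le K\rho_*$. Since $\delta$ was arbitrary, (3.4) proves Theorem 1. ∎

## V. A dynamics that attains the bound

We now prove Theorem 2. We need a filter that selects the top of the spectrum almost as fast as Chebyshev iteration, without amplifying the thermal noise. Fractional powers of the kind used below appear in Yarotsky's acceleration of stochastic gradient descent [12]. For noisy power iterations, see [13].

Increasing $k$ by a factor at most $N^{\delta/2}$, we may assume that $N^{\delta/2}\le k\le N^{1/3-\delta/2}$ or that $k=N^{1/3}$. Fix $\alpha<1$ close to $1$, and put

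$$r(w)=1-(1-w)^\alpha,\qquad\Phi(w)=r+\frac1r+k^{-2},\qquad\frac1{\Phi(w)}=\sum_{n\ge1}\kappa_nw^n .$$

Take $L=\lceil k^{1/\alpha}\log^2N\rceil$ and $a_n=\log^4N$. Then $\tau\le N^{\delta/2}k$ for large $N$, if $\alpha$ is close enough to $1$.

Each site computes

$$u_i(n)=\sum_{m<n}\kappa_{n-m}\,y_i(m).$$

Its spin is $u_i(n)/\log^2N$, clipped to $[-1,1]$. Its final spin is

$$\sigma_i(L+1)=\operatorname{sign}\sum_{n\le L}w_*^nu_i(n),\qquad w_*=1-k^{-1/\alpha}.$$

This is a zero-field local dynamics of Gaussian type.

Consider first the same recursion without clipping, continued for all $n$. There $y=Ju+z$, so the generating functions satisfy

$$\hat u(w)=(\Phi(w)-J)^{-1}\hat z(w)=\frac{r}{1-(J-k^{-2})\,r+r^2}\;\hat z(w). \tag{5.1}$$

This has the form (1.1), with $r$ in place of $\beta Q$.

**The spectrum.** With probability at least $c$, the following hold together.

* The spectrum of $J$ lies in $[-2-N^{-1/2},\ 2+\frac12k^{-2}]$.
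* The number $d$ of eigenvalues above $2-k^{-2}$ is at least $cN/k^3$.
* $\operatorname{tr}(2+k^{-2}-J)^{-2}\le KNk$ and $\operatorname{tr}(2+k^{-2}-J)^{-3/2}\le KN\log N$.

For $k\le N^{1/3-\delta/2}$, the first two follow from rigidity [14]: the $j$-th eigenvalue from an edge is within $\prec N^{-2/3}j^{-1/3}$ of its semicircle quantile, for $j\le N/2$. For $k=N^{1/3}$, we also use that $N^{2/3}(\lambda_{\max}-2)$ converges to the Tracy–Widom law, which charges $(-1,\frac12)$ [15].

For the third, use $\mathbb E\operatorname{tr}(J/2)^{2p}\le KNp^{-3/2}$ for $p\le N^{2/3}$ [16]. It gives $\mathbb E\#\{\lambda\ge2-t\}\le KNt^{3/2}$ for $t\ge N^{-2/3}$. Sum over dyadic $t\ge k^{-2}$ and apply Markov's inequality with a large constant.

We condition on such a spectrum. The eigenvectors remain Haar distributed.

**Clipping does not occur.** For an eigenvalue $\lambda$, put $t=2+k^{-2}-\lambda>0$. On $|w|\le1$,

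$$|\Phi(w)-\lambda|=\big|(1-w)^{2\alpha}/r+t\big|\ge c\,(|1-w|^{2\alpha}+t). \tag{5.2}$$

Near $w=1$ this holds because the argument of $(1-w)^{2\alpha}/r$ stays away from $\pm\pi$. Away from $w=1$ we have $|r|\le1-c$, since the coefficients of $w,w^2,\dots$ in $r$ are positive and sum to $1$. There $r+1/r$ stays away from $[-2,2]$.

By (5.2) and Parseval's identity, the variance of each eigenmode of $u(n)$ is at most

$$\int_{-\pi}^{\pi}|\Phi(e^{i\theta})-\lambda|^{-2}\,\frac{d\theta}{2\pi}\le Kt^{-2+1/(2\alpha)}\le Kt^{-3/2}.$$

With probability $1-O(N^{-10})$, all squared eigenvector entries are at most $K\log N/N$. Each $u_i(n)$ is then Gaussian given $J$, with variance at most $K\log^2N$. So clipping has probability $O(N^{-10})$.

The terms $n>L$ in $\hat u_i(w_*)$ have total standard deviation smaller than any power of $N$. The full sum has variance at least $c$. Hence, with probability $1-O(N^{-10})$, the output is $\operatorname{sign}\hat u(w_*)$.

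**The overlap.** We have $\Phi(w_*)\in[2+2k^{-2},\,2+3k^{-2}]$. Given $J$, the vector $\hat u(w_*)$ is centred Gaussian, with covariance proportional to

$$\Sigma=(\Phi(w_*)-J)^{-2}.$$

Let $\Pi$ project on the top $d$ eigenvectors. Then $\Sigma\succeq k^4\Pi/16$ and $\operatorname{tr}\Sigma\le KNk$.

The correlation matrix $\Omega_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$ therefore dominates a positive matrix of rank $d$ and trace

$$\frac{k^4}{16}\sum_i\frac{\Pi_{ii}}{\Sigma_{ii}}\ge\frac{ck^3}N\Big(\sum_i\sqrt{\Pi_{ii}}\Big)^2 .$$

For a Haar projection, $\mathbb E\sqrt{\Pi_{ii}}\ge c\sqrt{d/N}$. Jensen's inequality gives

$$\mathbb E\|\Omega\|_F^2\ge c\,(k^3d)^2/d\ge ck^3N .$$

The signs have correlations $\frac2\pi\arcsin\Omega_{ij}$, and $|\arcsin x|\ge|x|$. Thus $\mathbb E q^2\ge ck^3/N$. ∎

## VI. Discussion

For bounded soft spins with Langevin dynamics, independent copies remain orthogonal up to time $N^{1/3-o(1)}$, at every fixed positive temperature. By (2.1), the system is then also orthogonal to an independent equilibrium sample. Throughout this range the two-copy overlap cannot reveal $P(q)$, which supports the use of a one-copy observable in [1].

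Theorem 2 shows that locality, symmetry and thermal noise allow no better exponent. It does not say that ordinary Langevin dynamics attains $1/3$. The spherical model [8] suggests a longer time. A proof of that would have to use a further property, such as detailed balance.

I do not know whether the exponent $4$ in Theorem 3 can be lowered to $3$ for heat-bath updates. The quartic potential of [1] is covered only when walls are added. The bounds are asymptotic and do not reach the times simulated there at $N=996$. They also leave open the equality of the dynamical and static order parameters.

## Appendix A

**Proof of Lemma 1.** Put

$$D(\theta,u)=\psi(\theta+u)-\psi(\theta)-u\psi'(\theta)\le u^2/2,\qquad \Delta_{kn}=N^{-1/2}\sqrt{a_{k,n}}\,\sigma_0(n)\,x_k .$$

The error in the field of site $0$ is

$$e(n)=\sqrt{a_{0,n}}\,\big(h_0(n)-\hat h(n)\big)=\sqrt{a_{0,n}}\Big[J_{00}\sigma_0(n)+N^{-1/2}\sum_{k\ge1}\sigma_k(n)\sum_{m\not\lhd n}b_k(m)\Big].$$

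For fixed $\omega$ and records, $\xi\mapsto x$ is a translation. Compare the two densities and use $\sum_{k,n}\Delta_{kn}w_k(n)=x\cdot b$. This gives

$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_{k,n}D(\bar\theta_k(n),\Delta_{kn})-\frac{|b|^2}2+\sum_n\big[D(\hat\theta(n),e(n))-e(n)w_0(n)\big]. \tag{A.1}$$

In this proof $\mathbb E$ is the expectation under $\mathbb Q$ given all seeds, and $\tau_i=\sum_na_{i,n}$. The $w_i(n)$ are sub-Gaussian martingale differences, conditionally independent across sites, with conditional variance $\psi''\le1$. This is true whichever copy is run first.

Run first the copy that contains $n$. Orthogonality gives

$$\mathbb E\,e(n)w_0(n)=0,\qquad\mathbb E\,e(n)^2\le Ka_{0,n}\Big(\frac1N+\frac1{N^2}\sum_k\tau_k\Big).$$

After averaging over the seeds, the last sum in (A.1) contributes at most $K\tau^2/N$.

For the other terms, Taylor's formula gives

$$\sum_nD(\bar\theta_k(n),\Delta_{kn})=\frac{x_k^2V_k}{2N}+\frac{x_k^3V_k'}{6N^{3/2}}+O\Big(\frac{x_k^4\tau_k^2}{N^2}\Big).$$

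Here $V_k=\sum_na_{k,n}\sigma_0(n)^2\psi''(\bar\theta_k(n))\le\tau_k$. The analogous third-order sum $V'_k$ satisfies $|V_k'|\le K\tau_k^{3/2}$. Moreover,

$$\mathbb Eb_k^2=\mathbb EV_k/N,\qquad \mathbb Eb_k^4\le K\tau_k^2/N^2 .$$

We integrate by parts in $\xi_k$ at fixed $\omega$ and records, which fixes $b_k,V_k,V'_k$. The logarithmic derivative of the likelihood of site $0$ is

$$u_k=N^{-1/2}\sum_n\sqrt{a_{0,n}}\,\sigma_k(n)w_0(n).$$

It satisfies $\mathbb Eu_k^2\le\tau_0/N$ and $|\partial_ku_k|\le\tau_0/N$. Therefore

$$\mathbb E(x_k^2-1)V_k=\mathbb E\big[(u_k+b_k)^2+\partial_ku_k\big]V_k\le K\tau_k(\tau_0+\tau_k)/N,$$

$$|\mathbb E\,\xi_k^3V_k'|=|\mathbb E(\xi_k^2+2)u_kV_k'|\le K\tau_k^{3/2}\sqrt{\tau_0/N}.$$

We also have

$$\mathbb E|x_k^3-\xi_k^3|\le K\big[(\tau_k/N)^{1/2}+(\tau_k/N)^{3/2}\big],\qquad \mathbb Ex_k^4\le K(1+\tau_k^2/N^2).$$

Sum over $k$ and average over the seeds, using $\|\tau_i\|_{L^4}\le2\tau\le2N$. The total is at most $K\tau^2/N$. ∎

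**Proof of Lemma 3.** We work under $\mathbb P$. Let $\bar Z$ be $Z$ without row $0$, and put $\bar h=N^{-1/2}\bar X^Tx$. Then

$$W=\bar Z+\frac{xs_0^T}{\sqrt N},\qquad b=\frac{\bar Zs_0}{\sqrt N}+\frac{|s_0|^2x}N,\qquad w_0=z_0+e .$$

Equation (A.1) becomes

$$\log\frac{d\mathbb Q}{d\mathbb P}=\frac{|x|^2|s_0|^2}{2N}-\frac{|b|^2}2-\frac{|e|^2}2-e\cdot z_0 . \tag{A.2}$$

By a time change, $\bar Zs_0$ is an $(N-1)$-dimensional Brownian motion evaluated at time $|s_0|^2\le2\tau$. Hence $|\bar Zs_0|^2/N-|s_0|^2\prec\tau/\sqrt N$. Also $|x|^2/N-1\prec N^{-1/2}$. So $|b|\prec\sqrt\tau$, and the first two terms of (A.2) sum to $\prec\tau^{3/2}/\sqrt N$.

Writing $\bar X(n)$ and $\bar Z(n)$ for columns,

$$e(n)=J_{00}s_0(n)+\frac1N\sum_{m\not\lhd n}s_0(m)\,\bar Z(m)\cdot\bar X(n)+\frac{\bar h(n)}N\sum_{m\not\lhd n}s_0(m)^2 .$$

The middle term has $L^p$ norm at most $K_p\sqrt{a_n\tau/N}$. Since $|\bar h|\le\sqrt{2\tau}\,|x|$, we get $|e|\prec\tau^{3/2}/\sqrt N$.

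Put $M_m=\sum_{n:\,m\not\lhd n}\bar X(n)z_0(n)$. Burkholder's inequality gives $\max_m|M_m|\prec\sqrt{N\tau}$. Exchanging sums,

$$e\cdot z_0=J_{00}\,s_0\cdot z_0+\frac1N\sum_ms_0(m)\,\bar Z(m)\cdot M_m+N^{-3/2}\sum_ms_0(m)^2\,x\cdot M_m .$$

For $m$ in one copy, run the other copy first and reveal $z_0(m)$ before $\bar Z(m)$. That part of the middle sum is then a martingale. It follows that $e\cdot z_0\prec\tau^{3/2}/\sqrt N$.

Thus (A.2) is $\prec N^{-3\delta/2}$, and $d\mathbb P/d\mathbb Q\le2$ outside a $\mathbb P$-negligible event. This proves the first claim.

Next, $\bar h=\bar\zeta+N^{-1/2}\bar X^Tb$ gives $|\bar h|\prec\tau$. Row $0$ of $JX$ is $\bar h+J_{00}s_0$. By exchangeability its mean squared norm is at most $2\tau\,\mathbb E\|J\|^2$. Hence

$$\Lambda=\tau^{3/2}(1+|\bar h|)/N$$

has the stated bounds. Direct substitution gives

$$G-\bar G=\frac{z_0s_0^T-s_0\bar h^T}N,\qquad\zeta_0-\bar\zeta=J_{00}s_0-\frac{(z_0\cdot s_0)\,s_0-|s_0|^2\,\bar h}N. \tag{A.3}$$

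We compare $\bar R$ and $R$ within one copy, omitting its index. We use that the means of a function under two laws differ by at most $\sqrt{\mathrm{KL}}$ times the sum of its two $L^2$ norms. Let $f,g$ be unit vectors.

*Changing $\bar G$ to $G$.* Let $\mathbb E'$ average over a fresh sample of (4.1) with parameters $(\bar C,\bar G)$. Put

$$d(n)=\sum_{m<n}(G-\bar G)(m,n)\,s(m),\qquad\chi^2=\mathbb E'|d|^2 .$$

The relative entropy between the two laws of $(\zeta',\text{seed},y)$ is $\chi^2/2$. The noise in the new process is $z-d$. Comparing the means of $[f\cdot(z-d)](g\cdot s)$ shows that $f^T\mathcal Rg$ changes by at most $\sqrt\tau\,\chi(3+\chi)$. Since $\|\mathcal R\|\le\sqrt\tau$ always, the change is at most $K\sqrt\tau\,\chi$.

Under $\mathbb Q$, $w_0$ is white noise independent of $\omega$. The inequalities of Doob and Jensen give

$$\mathbb E'\max_n\Big(\sum_{m<n}w_0(m)s(m)\Big)^2\prec\tau .$$

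By the first claim this also holds under $\mathbb P$. Since $z_0=w_0-e$ and $|e|\prec1$, (A.3) yields $\chi\prec\tau(1+|\bar h|)/N$.

*Changing $\bar C$ to $C$.* The path $s$ is now a fixed function of $\eta$ and the seed. The two Gaussian laws of $\eta$ have relative entropy at most $(\tau/N)^2$. Compare the means of $[f^T(1+C)^{-1}\eta](g\cdot s)$, and apply the resolvent identity to $(1+C)^{-1}-(1+\bar C)^{-1}$. The change in $f^T\mathcal Rg$ is at most $K\tau^{3/2}/N$.

Together these give $\|R-\bar R\|\prec\Lambda$. The bound on $\ell-\bar\ell$ follows from (A.3) and

$$|\ell-\bar\ell|\le\|R-\bar R\|\,|\bar\zeta|+\sqrt\tau\,|\zeta_0-\bar\zeta| .\qquad∎$$

## Appendix B

**Proof of Lemma 4.** Put $S=XZ^T/N$, so that $\zeta=(J-S)X$. We prove, uniformly over unit vectors $v$ that are functions of the records, that

$$|(J-S)v|^2-1\prec\sqrt{\tau/N}. \tag{B.1}$$

By polarization, entry $(m,n)$ of $\zeta^T\zeta/N-C$ then has $L^p$ norm at most $K_{p,\delta'}N^{\delta'}\sqrt{a_ma_n\tau/N}$. Minkowski's inequality gives the lemma.

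We use the matrix Freedman inequality in the following form [17]. Let $M=\sum_b\int H_b\,dI_b$ be an $N\times N$ integral against standard Brownian motions. Its two variances are $\|\int\sum_bH_bH_b^Tdt\|$ and $\|\int\sum_bH_b^TH_b\,dt\|$. The probability that $\|M\|$ reaches $u$ while both variances are at most $\varsigma^2$ is at most $2Ne^{-u^2/2\varsigma^2}$.

**Conditioning on the observations.** Run the copies one after the other. Let $v_t=X(n)/\sqrt N$ for $t\in(n-1,n]$. Realize the observations as increments of

$$dY_t=\sqrt N\,Jv_t\,dt+dZ_t ,$$

where $Z_t$ is a Brownian motion. Put

$$\Gamma_t=\int_0^tv_sv_s^T\,ds,\qquad T_t=N^{-1/2}\int_0^tv_s\,dY_s^T .$$

Then $\operatorname{tr}\Gamma\le2\tau$, and at the final time $T=\Gamma J+S$.

Given the seeds and $Y$ up to time $t$, the matrix $J$ is Gaussian. Its density is proportional to

$$\exp\big(-\tfrac N4\operatorname{tr}J^2+N\operatorname{tr}JT-\tfrac N2\operatorname{tr}J\Gamma J\big).$$

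Its mean $\hat J$ solves $\hat J+\Gamma\hat J+\hat J\Gamma=T+T^T$. Let $\Gamma$ have eigenvalues $\gamma_a$ and eigenvectors $e_a$. In this basis the entries of $J-\hat J$ are independent up to symmetry, with variances $(1+\delta_{ab})/[N(1+\gamma_a+\gamma_b)]$.

With $\hat S=T-\Gamma\hat J$ we have $\hat J=\hat S+\hat S^T$. At the final time,

$$J-S=\hat S^T+(1+\Gamma)(J-\hat J).$$

Conditionally, $(1+\Gamma)(J-\hat J)v$ is centred Gaussian. Its covariance has norm at most $K\tau/N$. Its trace is

$$\frac1N\sum_{a,b}\frac{(1+\delta_{ab})(1+\gamma_a)^2\,(v\cdot e_b)^2}{1+\gamma_a+\gamma_b}=v^T(1+\Gamma)^{-1}v+O(\tau/N),$$

because $\gamma\mapsto(1+\gamma)^2/(1+\gamma+\gamma_b)$ is $1$-Lipschitz.

By Gaussian concentration, (B.1) follows once we show

$$\|\hat S\hat S^T-P\|\prec\sqrt{\tau/N},\qquad P=1-(1+\Gamma)^{-1}. \tag{B.2}$$

**A martingale decomposition.** The innovation $dI=dY-\sqrt N\hat Jv_t\,dt$ is a Brownian motion. Put $dE=N^{-1/2}v_t\,dI^T$. Differentiating the equations for $\hat J$ and $\hat S$ gives

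$$d\hat J+\Gamma\,d\hat J+d\hat J\,\Gamma=dE+dE^T,\qquad d\hat S=dE-\Gamma\,d\hat J .$$

In the current eigenbasis,

$$(d\hat S)_{ab}=\frac{(1+\gamma_b)\,dE_{ab}-\gamma_a\,dE_{ba}}{1+\gamma_a+\gamma_b}.$$

Hence $\hat S=A+D_1-D_2^T$, where

$$dA=(1+\Gamma)^{-1}dE,\qquad dD_i=N^{-1/2}\sum_bp_i(1+\gamma_b)\,e_b^T\,(e_b\cdot dI),$$

$$p_1(\mu)=\mu(\mu+\Gamma_t)^{-1}v_t-(1+\Gamma_t)^{-1}v_t,\qquad p_2(\mu)=(\mu-1)(\mu+\Gamma_t)^{-1}v_t .$$

**The terms $D_i$.** We have $|p_i|\le|v_t|$, so the second variance of $D_i$ is at most $2\tau/N$.

For the first variance, fix a unit vector $f$. Regard $F(\mu)=f^T(\mu+\Gamma_t)^{-1}v_t$ as an element of $L^2(dt)$. Its square is the time derivative of $-f^T(\mu+\Gamma_t)^{-1}f$. Thus

$$\|F(\mu)\|\le\mu^{-1/2}.$$

Differentiating in $\mu$ also gives $\|F^{(j)}(\mu)\|\le j!\sqrt{2\tau}\,\mu^{-j-1}$.

Let $m_j$ be the supremum of $\|F^{(j)}\|$ on $[\mu,2\mu]$. The Landau–Kolmogorov inequality states that $m_1\le K_j(m_0/\mu+m_0^{1-1/j}m_j^{1/j})$. Hence

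$$\|F'(\mu)\|\le K_j\,\tau^{1/(2j)}\mu^{-3/2}\qquad(\mu\ge1).$$

Since $p_i(1)=0$ and $\sum_b\gamma_b\le2\tau$, Cauchy–Schwarz gives

$$\int\sum_b\big(f\cdot p_i(1+\gamma_b)\big)^2dt\le2\tau\int_1^{1+2\tau}\big(\|F\|+\mu\|F'\|\big)^2d\mu\le K_j\,\tau^{1+1/j}\log(1+2\tau).$$

This bound holds on every path, for every $f$ and every $j$. The first variance is therefore $\prec\tau/N$, and $\|D_i\|\prec\sqrt{\tau/N}$.

**The term $A$.** Put $\alpha_t=(1+\Gamma_t)^{-1}v_t$. Then $\int\alpha_t\alpha_t^T\,dt=P$. Itô's formula gives

$$AA^T-P=M+M^T,\qquad M=\int dA\,A^T .$$

The two variances of $M$ are at most $\sup_t\|A\|_F^2/N$ and $2\tau\sup_t\|A\|^2/N$. Burkholder's inequality gives $\sup_t\|A\|_F^2\prec\tau$.

Stop when $\|A\|$ first reaches $2$. Up to that time, $\|AA^T-P\|\prec\sqrt{\tau/N}$. Since $\|P\|\le1$, the stopping occurs only on a negligible event. Together with the bounds on $D_1$ and $D_2$, this proves (B.2). ∎
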